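# The Price of Privacy for a Uniformly Stable Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

A uniformly stable learning algorithm can be made differentially private at some cost in training loss. We determine this cost for linear predictors, such as logistic regression and support vector machines with an arbitrary convex regularizer. For every symmetric convex feature domain $K\subset\mathbb R^d$, small $\rho$ and polynomially large $n$, the least excess empirical risk at which all $\beta$-uniformly stable algorithms can be given $\rho$-zero-concentrated differential privacy is $\Theta(\beta\,\Gamma(K)/(n\rho))$. The same characterization holds for $(\epsilon,\delta)$-differential privacy, up to a factor $\log(1/\delta)$.

The invariant $\Gamma(K)$ equals $d$ for Euclidean balls. It is of order $d^{3/2}$, its largest possible value, when each feature is bounded separately. Stability certified by strong convexity is known to have a cost linear in $d$ in every norm, so stability alone is worth up to a factor $\sqrt d$ less. The upper bound is attained by output perturbation followed by noisy gradient descent. The lower bound applies to all private mechanisms.

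## 1 Introduction

Models trained on sensitive data can reveal individual training examples. Differential privacy limits this leakage by randomizing the training process, which lowers accuracy. For empirical risk minimization (ERM), the loss is well understood in terms of Lipschitz constants, diameters and curvature [4, 5, 6].

Uniform stability [2] is a weaker requirement: replacing one example should barely change the loss at any test point. Watson, Rozemberczki and Sarkar [1] proposed using the stability parameter $\beta$ itself to measure how cheaply an algorithm can be made private. They compare the training loss of a private algorithm with that of its non-private original. For a stable minimizer of an $L$-Lipschitz, $\lambda$-strongly convex loss, their Lemma 11 bounds this *excess privacy error* by $(Ld/\epsilon)\sqrt{2\beta/\lambda}$ under $\epsilon$-differential privacy.

Their proposal raises a question: **is a stability guarantee worth the same, however it was obtained?** The classical source of stability is strong convexity, which gives $\beta\approx L^2/(\lambda n)$. In that case the excess error under approximate privacy is $O(\beta d\log(1/\delta)/(n\epsilon^2))$, in any norm [6]. This expression involves the problem only through $\beta$ and $d$, so one might expect it to hold for every $\beta$-uniformly stable algorithm.

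In this paper we show that it does not, and we find the correct expression for linear predictors. The factor $d$ must be replaced by a linear invariant $\Gamma(K)\in[d,d^{3/2}]$ of the feature domain. Our upper and lower bounds match for each domain separately, with no logarithmic gap under concentrated differential privacy.

The upper bound combines known tools with a suitable pair of noise covariances, and calls the stable algorithm once, as a black box. The main contribution is the lower bound. It rests on a duality theorem for $\Gamma(K)$, and on datasets in which the stable model and the gradient of the loss are aligned with each other while privacy hides both.

Table 1 evaluates $\Gamma(K)$ for bounded, sparse and multi-task features. As an application, we show that the exponent $3/2$ already occurs for the ordinary soft-margin SVM objective on i.i.d. data.

## 2 Preliminaries

The feature domain $K\subset\mathbb R^d$, $d\ge2$, is a compact, origin-symmetric convex set with non-empty interior. It defines a norm on weights, with unit ball $B$:
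$$\|w\|=\max_{x\in K}\langle w,x\rangle,\qquad B=\{w:\|w\|\le1\}.$$
We write $|\cdot|$ for the Euclidean norm, and $c,C$ for positive absolute constants.

An example is a pair $z=(x,y)\in K\times\{\pm1\}$, and its loss is $\ell(w,z)=\varphi(y\langle w,x\rangle)$. The function $\varphi$ is convex and non-increasing, has Lipschitz constant exactly $1$, and satisfies
$$a:=\varphi(0)-\varphi(1)>0.$$
The hinge loss has $a=1$ and the logistic loss has $a>1/3$. The objective on a dataset $S=(z_1,\dots,z_n)$ is
$$L_S(w)=\frac1n\sum_{i=1}^n\ell(w,z_i)+r(w).$$
Here $r$ is any closed proper convex function, such as a ridge penalty, an elastic-net penalty or a constraint. Two datasets are neighbouring if they differ in one example. Mechanisms are assumed measurable.

**Definition 1 (Uniform Stability [2]).** A deterministic algorithm $A$, with values in the domain of $r$, is $\beta$-uniformly stable if $|\ell(A(S),z)-\ell(A(S'),z)|\le\beta$ for all neighbouring $S,S'$ and all examples $z$.

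**Definition 2 (Differential Privacy).** A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(S)\in O]\le e^\epsilon\Pr[M(S')\in O]+\delta$ for all neighbouring $S,S'$ and all events $O$. It is $\rho$-zCDP [10] if the Rényi divergence of each order $\alpha>1$ between $M(S)$ and $M(S')$ is at most $\alpha\rho$.

We use three facts from [10]:

- Adding $N(0,\sigma^2I)$ to a vector of Euclidean sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.
- The parameter $\rho$ adds under adaptive composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

**Definition 3 (Price of Privacy).** The price of privacy for $\beta$-uniformly stable algorithms is
$$\mathrm{Price}(K,\beta,n)=\sup_{r,A}\ \inf_M\ \sup_S\ \big(\mathbb E\,L_S(M(S))-L_S(A(S))\big).$$
Here $A$ ranges over $\beta$-uniformly stable algorithms and $M$ over mechanisms with the stated privacy guarantee.

This is a worst-case form of the excess privacy error of [1], except that $M$ is not charged for doing better than $A$. The mechanism may depend on $A$ and $r$, and may use unlimited computation.

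### 2.1 Related Work

**Uniform Stability.** Stability was developed as a tool for generalization bounds [2]. It holds for regularized ERM and for several forms of stochastic gradient descent [3, 7]. Many further examples are collected in [1].

**Private ERM.** Output perturbation for regularized ERM appears in [4]. Bassily, Smith and Thakurta [5] found nearly optimal Euclidean rates. They also introduced the localization scheme that we use: perturb a solution, then optimize privately near it. Our second stage follows private mirror descent [11], non-isotropic gradient noise [12] and composite updates [13]. Gopi, Lee, Liu, Shen and Tian [6] extended the strongly convex rate to all norms.

**Stability and Privacy.** Privacy implies stability in expectation for bounded losses [14]. In the other direction, Dwork and Feldman [8] use stability to release a single prediction. Chakraborty, Luo and Barber [9] recently compared stable and private minimax risks, using Laplace noise to pass from one to the other. We are not aware of earlier matching bounds for Definition 3 under concentrated or approximate privacy.

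**Geometry and Lower Bounds.** For linear queries and mean estimation, nearly optimal Gaussian noise is described by one enclosing ellipsoid and a dual measure [15, 16]. Our invariant couples two such problems. Its duality proof uses the first-order argument of optimal design theory [17]. The correlation bound in our lower bound is a finite-difference form of fingerprinting [18] and of the score attack [19].

## 3 Privacy via Perturbation and Refinement

Both labels are available as test points. Stability of the loss therefore controls the weights, without any strong convexity.

**Lemma 4.** *If $A$ is $\beta$-uniformly stable, then $\|A(S)-A(S')\|\le 2\beta/a$ for all neighbouring $S,S'$. Conversely, if $\|A(S)-A(S')\|\le\beta$ for all such pairs, then $A$ is $\beta$-uniformly stable.*

One example thus moves the model within a multiple of $B$, and the gradient within a multiple of $K$. Hiding these movements with Gaussian noise requires an ellipsoid around each set.

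Say that a positive definite matrix $\Sigma$ *covers* a set if $u^\top\Sigma^{-1}u\le1$ for all $u$ in the set. For positive semidefinite $X,Y$, let $\gamma_1(X,Y)\ge\dots\ge\gamma_d(X,Y)$ be the singular values of $X^{1/2}Y^{1/2}$. Their squares are the eigenvalues of $XY$.

**Definition 5 (Two-Ellipsoid Invariant).**
$$\Gamma(K)=\inf\Big\{\sum_{i=1}^d\gamma_i(\Sigma_B,\Sigma_K)\ :\ \Sigma_B\text{ covers }B,\ \ \Sigma_K\text{ covers }K\Big\}.$$

A change of coordinates $w\mapsto Uw$, $x\mapsto U^{-\top}x$ preserves all losses and all the $\gamma_i$. Given two covering matrices, we may therefore assume that $\Sigma_K=I$ and $\Sigma_B=\mathrm{diag}(\gamma_i^2)$. Algorithm 1 is written in these coordinates. In it, $\varphi'$ is the right derivative and $|u|_H^2=u^\top Hu$.

> **Algorithm 1: Perturb and refine**
>
> 1. Set $\Delta=2\beta/a$, $T=\lceil n^2\rho\rceil$ and $H=(4T/\Delta)\,\mathrm{diag}(1/\gamma_i)$.
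> 2. Draw $w_1\sim N\big(A(S),(\Delta^2/\rho)\Sigma_B\big)$.
> 3. For $t=1,\dots,T$, let $g_t=\sum_i\varphi'(y_i\langle w_t,x_i\rangle)\,y_ix_i$, draw $e_t\sim N(0,(4T/\rho)I)$, and set
> $$w_{t+1}=\arg\min_w\ \langle g_t+e_t,w\rangle+n\,r(w)+\tfrac12|w-w_t|_H^2 .$$
> 4. Return the average of $w_2,\dots,w_{T+1}$.

**Theorem 6.** *If $A$ is $\beta$-uniformly stable, then Algorithm 1 is $\rho$-zCDP. On every dataset its output $M(S)$ satisfies*
$$\mathbb E\,L_S(M(S))-L_S(A(S))\le\frac{8\beta}{a\,n\rho}\sum_{i=1}^d\gamma_i .$$

**Remark 7.** The factor $1/n$ requires a second look at the data. Let $\rho\le1/16$, and consider randomized maps of the weights alone that meet the $\rho$-zCDP inequalities whenever $\|w-w'\|\le\beta$. For a suitable $r$, every such map has excess error at least $\frac a4\min\{1,\beta/(8\sqrt\rho)\}$ for some stable $A$ and some $S$, whatever $n$ is.

**Remark 8.** For the logistic loss, stability in expectation also suffices. Here $\varphi(-t)-\varphi(t)=t$. If the expected losses of a randomized $A$ change by at most $\beta$, then its mean changes by at most $2\beta$ in norm. By Jensen's inequality, Theorem 6 applied to the exact mean bounds the excess over $\mathbb E\,L_S(A(S))$. Its proof uses only the norm bound.

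## 4 The Optimal Stability-Privacy Trade-off

We first show that no mechanism improves on Algorithm 1 by more than a constant factor, for any feature domain. We then compute the resulting price in examples.

### 4.1 Characterizing Error via Geometry

For a probability measure $\mu$ on $\mathbb R^d$, let $C_\mu=\mathbb E_{u\sim\mu}\,uu^\top$.

**Theorem 9 (Duality).** *The infimum defining $\Gamma(K)$ is attained, and*
$$\Gamma(K)=\max_{\mu,\nu}\Big(\sum_{i=1}^d\sqrt{\gamma_i(C_\mu,C_\nu)}\Big)^2,$$
*where $\mu$ and $\nu$ range over probability measures on $B$ and $K$ respectively. Moreover, $d\le\Gamma(K)\le d^{3/2}$.*

The maximizing measures describe the hardest instance. The measure $\mu$ gives the directions in which the stable model moves, and $\nu$ gives the features that determine the gradient.

To treat both privacy notions together, put
$$h=\sqrt\rho\ \text{ for }\rho\text{-zCDP},\qquad h=\sqrt{\epsilon^2+4\delta}\ \text{ for }(\epsilon,\delta)\text{-DP}.\tag{1}$$

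**Theorem 10.** *Let $K$, $\varphi$ and $\beta>0$ be arbitrary, let $0<h\le c$, and let $n\ge Cd^3/h$. There are a convex quadratic $r$ and a permutation-invariant, $\beta$-uniformly stable algorithm $A$ such that every private mechanism $M$ has a dataset $S$ with*
$$\mathbb E\,L_S(M(S))-L_S(A(S))\ge c\,\frac{\beta\,\Gamma(K)}{n h^2}.$$

**Corollary 11 (Price of Privacy).** *For $h$ and $n$ as in Theorem 10, under $\rho$-zCDP,*
$$c\,\frac{\beta\,\Gamma(K)}{n\rho}\le\mathrm{Price}(K,\beta,n)\le\frac8a\cdot\frac{\beta\,\Gamma(K)}{n\rho}.$$
*Under $(\epsilon,\delta)$-DP with $0<\delta\le\epsilon^2$,*
$$c\,\frac{\beta\,\Gamma(K)}{n\epsilon^2}\le\mathrm{Price}(K,\beta,n)\le\frac{72}a\cdot\frac{\beta\,\Gamma(K)\ln(1/\delta)}{n\epsilon^2}.$$

The construction is easiest to see for $K=[-1,1]^d$. One example may move any single weight by $\beta$, so privacy hides a model of Euclidean length about $\beta\sqrt d/h$. One example may also move the gradient by any row of a Hadamard matrix, so privacy hides a gradient of length about $d/h$.

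We choose datasets on which these two hidden vectors are correlated. The stable algorithm then gains their inner product, about $\beta d^{3/2}/h^2$, in total loss. We keep the correlation at $1/2$, so that no part of the dataset is determined by the rest. This prevents a private mechanism from using one vector to decode the other.

### 4.2 Common Feature Domains

Call $d$ mutually orthogonal vectors of Euclidean length $l$ a *frame of length $l$*.

**Lemma 12.** *Suppose that $K$ and $B$ contain frames of lengths $l_K,l_B$ and lie in centred Euclidean balls of radii $R_K,R_B$. Then*
$$d\,l_Kl_B\le\Gamma(K)\le d\,R_KR_B.$$
*With $\Gamma(K)$ replaced by $d\,l_Kl_B$, Theorem 10 holds as soon as $n\ge Cd/h$.*

| Features | Domain $K$ | $\Gamma(K)$, up to constants |
|---|---|---|
| Euclidean | $\ell_2$ ball | $d$ |
| Bounded coordinatewise | $[-1,1]^d$ | $d^{3/2}$ |
| $\ell_q$-normalized, $1\le q\le\infty$ | $\ell_q$ ball | $d^{\,1+\lvert 1/2-1/q\rvert}$ |
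| At most $k$ active ($k$ divides $d$) | $\lVert x\rVert_\infty\le1,\ \lVert x\rVert_1\le k$ | $d\max\{\sqrt k,\sqrt{d/k}\}$ |
| $k$ tasks with $d/k$ features each | $\sum_{t\le k}\lvert x^{(t)}\rvert\le1$ | $d\sqrt k$ |
| Mixed | $[-1,1]^k\times$ ($\ell_2$ ball in $\mathbb R^{d-k}$) | $d+k^{3/2}$ |

**Table 1.** Under zCDP, the price is $\beta/(n\rho)$ times the last column. In the first five rows this holds for $n\ge Cd/\sqrt\rho$.

The last row shows why the two ellipsoids are chosen separately. A $k$-cube has Banach–Mazur distance $\sqrt k$ from the ball, so the isotropic bound $dR_KR_B$ is at least $d\sqrt k$ in any coordinates.

## 5 Application to Support Vector Machines

Theorem 10 chooses a quadratic regularizer and a worst-case dataset. For bounded features, the lower bound persists with the usual ridge penalty and with errors averaged over i.i.d. samples, as in [1].

**Theorem 13.** *Let $K=[-1,1]^d$, let $\varphi$ be the hinge loss, and let $r(w)=\frac\lambda2|w|^2$. Put $\beta=\sqrt{d/8}/(\lambda n)$. Suppose that $h\le c$, $n\ge Cd/h$ and $\beta\le ch/d$. There is a $\beta$-uniformly stable $A$ such that every private $M$ has a distribution $\mathcal D$ with*
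$$\mathbb E_{S\sim\mathcal D^n}\big[L_S(M(S))-L_S(A(S))\big]\ge c\,\frac{\beta d^{3/2}}{nh^2}.$$
*The same statement holds with the regularized population risk in place of $L_S$.*

The classical stability guarantee for this SVM is $O(d/(\lambda n))$ [2]. The algorithm $A$ improves on it by a factor $\sqrt d$. Yet the lower bound is of order $d^2/(\lambda n^2h^2)$, which up to logarithms is the known rate for privately minimizing the SVM objective itself [5]. In this instance the extra stability does not reduce the cost of privacy.

## 6 Conclusion

For linear predictors, the cost of making a stable algorithm private is linear in $\beta$ and is governed by one invariant of the feature domain. Output perturbation followed by a private refinement is optimal for every domain.

Three questions remain. First, our upper bound uses Lemma 4, and we do not know whether the exponent $3/2$ suffices for arbitrary convex losses. Second, the hard algorithms are not exact minimizers, and stable exact minimizers may be cheaper. Third, we have not determined the price for smaller $n$, or its exact dependence on $\delta$.

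## Broader Impact

These results describe how much accuracy a stability guarantee can secure under privacy constraints. The privacy of Algorithm 1 depends on a proven worst-case value of $\beta$, and an empirical estimate does not suffice. The lower bounds concern worst-case algorithms, and their constants have not been optimized. A particular learner may be much cheaper to make private.

## A Proofs

### A.1 The Upper Bound and Duality

**Proof (Lemma 4).** Let $f(t)=\varphi(-t)-\varphi(t)$. Convexity gives $\varphi'\le-a$ on $(-\infty,0]$, and $\varphi'\le0$ everywhere. Hence $f'\ge a$ almost everywhere.

Put $w=A(S)$ and $w'=A(S')$. Stability at $(x,1)$ and at $(x,-1)$ gives
$$a\,|\langle w-w',x\rangle|\le|f(\langle w,x\rangle)-f(\langle w',x\rangle)|\le2\beta .$$
Now maximize over $x\in K$. The converse holds because $\varphi$ is $1$-Lipschitz. ∎

**Proof (Theorem 6).** *Privacy.* By Lemma 4, $\Sigma_B^{-1/2}A(S)$ has Euclidean sensitivity at most $\Delta$. So Step 2 is $\rho/2$-zCDP. Since $|x|\le1$ on $K$, each $g_t$ has sensitivity at most $2$ given $w_t$. Each iteration is therefore $\rho/(2T)$-zCDP, and composition gives $\rho$.

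*Accuracy.* Put $w^*=A(S)$, $f=\sum_i\ell(\cdot,z_i)$, $F=f+nr$ and $V_t=\frac12|w_t-w^*|_H^2$. Define $g_{T+1}$ by the same formula as $g_t$. Convexity of $f$ gives
$$f(w_{t+1})-f(w^*)\le\langle g_t,w_{t+1}-w^*\rangle+\langle g_{t+1}-g_t,w_{t+1}-w_t\rangle .$$
Optimality of $w_{t+1}$ gives
$$\langle g_t+e_t,w_{t+1}-w^*\rangle+nr(w_{t+1})-nr(w^*)\le V_t-V_{t+1}-\tfrac12|w_{t+1}-w_t|_H^2 .$$
Adding these and using $\langle u,v\rangle-\frac12|v|_H^2\le\frac12|u|_{H^{-1}}^2$, we obtain
$$F(w_{t+1})-F(w^*)\le V_t-V_{t+1}+|g_{t+1}-g_t|_{H^{-1}}^2+|e_t|_{H^{-1}}^2-\langle e_t,w_t-w^*\rangle .$$

The last term has mean zero. With $G=\sum_i\gamma_i$, the other terms satisfy
$$\frac{\mathbb EV_1}{T}=\frac{2\Delta G}\rho,\qquad \mathbb E|e_t|^2_{H^{-1}}=\frac{\Delta G}\rho,\qquad|g_{t+1}-g_t|^2_{H^{-1}}\le(2n)^2\frac{\Delta G}{4T}\le\frac{\Delta G}\rho .$$
Averaging over $t$ and using convexity of $F$ gives $\mathbb EF(M(S))-F(w^*)\le4\Delta G/\rho$. Divide by $n$. ∎

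**Proof (Theorem 9).** Write $\Phi(\mu,\nu)=\sum_i\sqrt{\gamma_i(C_\mu,C_\nu)}$.

*Weak duality.* For covering matrices $\Sigma_B,\Sigma_K$,
$$C_\mu^{1/2}C_\nu^{1/2}=(C_\mu^{1/2}\Sigma_B^{-1/2})(\Sigma_B^{1/2}\Sigma_K^{1/2})(\Sigma_K^{-1/2}C_\nu^{1/2}).$$
The first factor has squared Frobenius norm $\mathbb E_\mu\,u^\top\Sigma_B^{-1}u\le1$, and similarly for the third. Hölder's inequality for Schatten exponents $2,1,2$ bounds the Schatten-$\frac12$ quasi-norm of the product, which is $\Phi^2$. Thus $\Phi^2\le\sum_i\gamma_i(\Sigma_B,\Sigma_K)$.

*A maximizer.* The possible matrices $C_\mu$ form the compact set $\mathrm{conv}\{uu^\top:u\in B\}$, and likewise for $C_\nu$. So $\Phi$ has a maximizer $(\mu,\nu)$. By Carathéodory's theorem, we may take the two supports to have at most $d(d+1)+2\le2d^2$ points in total.

At the maximizer every $\gamma_i$ is positive. To see this, mix $\mu$ and $\nu$ with the uniform measures on $B$ and $K$, giving the latter weight $t$. Each $\gamma_i$ is monotone in both matrix arguments. It therefore becomes at least $\max\{(1-t)\gamma_i,\kappa t\}$ for some fixed $\kappa>0$. If some $\gamma_i$ were zero, the new value of $\Phi$ would be at least $\sqrt{1-t}\,\Phi+\sqrt{\kappa t}$. This exceeds $\Phi$ for small $t$, a contradiction.

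Both matrices are thus invertible, and we can choose coordinates in which $C_\mu=C_\nu=D^2$ with $D$ positive diagonal. Then $\Phi=\tau:=\mathrm{tr}\,D$.

*Strong duality.* For $u\in B$, replace $C_\mu$ by $C(t)=(1-t)D^2+t\,uu^\top$. Maximality gives
$$0\ge\frac{d}{dt}\Big|_{t=0}\mathrm{tr}\,\big(DC(t)D\big)^{1/4}=\tfrac14\big(u^\top D^{-1}u-\tau\big).$$
Hence $\Lambda=\tau D$ covers $B$. By symmetry it also covers $K$. Since $\sum_i\gamma_i(\Lambda,\Lambda)=\tau^2=\Phi^2$, equality holds in weak duality.

*Range.* In coordinates with $\Sigma_K=I$, the set $K$ lies in the unit ball. So $B$ contains that ball and $\Sigma_B\succeq I$. Every covering pair therefore has all $\gamma_i\ge1$. This gives $\Gamma(K)\ge d$, and also $\Lambda\succeq I$ above.

By John's theorem, there are coordinates in which $K$ lies between the balls of radii $d^{-1/2}$ and $1$. The pair $\Sigma_K=I$, $\Sigma_B=dI$ then gives $\Gamma(K)\le d^{3/2}$. ∎

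### A.2 The Lower Bound

For probability densities $P_1,P_2$, let $d_H(P_1,P_2)=\|\sqrt{P_1}-\sqrt{P_2}\|_2$. This is a metric, and it bounds total variation distance. By Cauchy–Schwarz,
$$|\mathbb E_{P_1}f-\mathbb E_{P_2}f|\le d_H(P_1,P_2)\Big(\sqrt{\mathbb E_{P_1}f^2}+\sqrt{\mathbb E_{P_2}f^2}\Big).\tag{2}$$
Call a mechanism *$h$-Hellinger private* if its output laws on neighbouring datasets have $d_H\le h$. For a random variable or vector $\xi$, write $\|\xi\|_{L^2}=(\mathbb E|\xi|^2)^{1/2}$.

**Lemma 14.** *A mechanism that is $\rho$-zCDP, or $(\epsilon,\delta)$-DP with $\epsilon\le1$, is $h$-Hellinger private for $h$ as in (1).*

**Proof.** For zCDP, $d_H^2\le\mathrm{KL}\le\rho$. For $(\epsilon,\delta)$-DP, on the set $\{P_1\ge P_2\}$ we have
$$(\sqrt{P_1}-\sqrt{P_2})^2\le2(P_1-e^\epsilon P_2)_++2(e^{\epsilon/2}-1)^2P_2 .$$
The symmetric bound holds on the complement. Integrating gives $d_H^2\le4\delta+2(e^{\epsilon/2}-1)^2\le4\delta+\epsilon^2$. ∎

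Let $\mu$ on $B$ and $\nu$ on $K$ be finitely supported probability measures. Call them a *balanced pair* if, in suitable coordinates, two conditions hold:

- $C_\mu=C_\nu=D^2$ with $D$ positive diagonal.
- $\Lambda=\tau D$ covers both supports, where $\tau=\mathrm{tr}\,D$.

We work in these coordinates and use two kinds of pair. The *optimal pair* from the proof of Theorem 9 has $\tau^2=\Gamma(K)$, $\Lambda\succeq I$ and at most $2d^2$ support points.

A *frame pair* consists of the uniform measures on the two frames of Lemma 12. After a scalar change of coordinates, both frames have squared length $l=l_Kl_B$. Then $D=\sqrt{l/d}\,I$, $\Lambda=lI$ and $\tau^2=dl$.

**Lemma 15 (Hard Datasets).** *Fix an optimal pair or a frame pair, and $0<h\le10^{-5}$. Put $\sigma=1/(100h)$ and $b=\sigma\tau$. There are an integer $n_0$ and a map $\psi$ from examples to $\frac12B$ with the following property.*

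*For each $n\ge n_0$ there are jointly distributed random vectors $p,s\in\mathbb R^d$ and a random dataset $S$ of size $n$ such that:*

1. *$\|p\|_{L^2}=\|s\|_{L^2}=b$ and $\mathbb E\langle p,s\rangle=b^2/2$.*
2. *The sums $p_S=\sum_{z\in S}\psi(z)$ and $s_S=\sum_{(x,y)\in S}yx$ are within $0.01b$ in $L^2$ of $p$ and $s$ respectively.*
3. *If $\xi\in L^2$ is the output on $S$ of an $h$-Hellinger private mechanism, then $\mathbb E\langle s,\xi\rangle\le0.165\,b\,\|\xi\|_{L^2}$.*

*One can take $n_0\le Cd^3/h$ for the optimal pair and $n_0\le Cd/h$ for a frame pair.*

**Proof.** *The prior.* Let $u_i$ and $v_j$ be the support points of $\mu$ and $\nu$, indexed by disjoint sets, with $m$ points in total. Let $W$ be the $2d\times m$ matrix with columns $(u_i,0)$ and $(0,v_j)$. Since $WW^\top\succeq D^2\oplus D^2$, it has full row rank. Let $W^+$ be its pseudoinverse and $\Pi$ the orthogonal projection onto its kernel.

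Draw independently
$$\zeta=(p,s)\sim N(0,\Omega),\quad\text{where }\ \Omega=\sigma^2\begin{pmatrix}\Lambda&\Lambda/2\\ \Lambda/2&\Lambda\end{pmatrix},\qquad\text{and}\quad\zeta'\sim N(0,I_m).$$
Claim 1 follows from $\mathrm{tr}\,\Lambda=\tau^2$.

Set $\theta=W^+\zeta+h^{-1}\Pi\zeta'$. Then $W\theta=\zeta$, and $\theta$ is a non-degenerate Gaussian vector. Its precision matrix $P$ satisfies
$$P=W^\top\Omega^{-1}W+h^2\Pi,\qquad P\theta=W^\top\Omega^{-1}\zeta+h\,\Pi\zeta'.\tag{3}$$
The diagonal blocks of $\Omega^{-1}$ equal $\frac4{3\sigma^2}\Lambda^{-1}$. Since $\Lambda$ covers the supports,
$$P_{jj}\le\frac4{3\sigma^2}+h^2\le h\quad\text{for every column }j.\tag{4}$$

*The dataset.* Let $R$ be an integer chosen below, and let $\bar\theta_j$ be $\theta_j$ clipped to $[-R,R]$. Write
$$\bar\theta_j=\sum_{k=1}^Rt_{jk},\qquad t_{jk}=\mathrm{sign}(\theta_j)\min\{1,(|\theta_j|-k+1)_+\}.$$

For each $u_i$ choose a non-zero marker $x_i\in K$ with $|x_i|\le\max_j|v_j|$. Since $d\ge2$, the markers can be placed on distinct lines through the origin that contain no non-zero $v_j$. Define $\psi(tx_i,y)=tu_i/2$ for $|t|\le1$, and $\psi=0$ on all other examples.

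The dataset $S=S(\theta)$ lists, in a fixed order:

- the examples $(t_{jk}v_j,+1)$, for each $v_j$ and each $k\le R$;
- the two examples $(t_{ik}x_i,+1)$ and $(t_{ik}x_i,-1)$, for each $u_i$ and each $k\le R$;
- enough copies of $(0,+1)$ to reach size $n$.

This is possible for $n\ge n_0:=2mR$. The marker examples cancel in $s_S$, so $(p_S,s_S)=W\bar\theta$. Increasing one coordinate of $\theta$ by $1$ changes at most two of the $t_{jk}$, and hence at most four examples.

*Claim 2.* Let $V$ bound the variances of the $\theta_j$. A standard Gaussian $g$ satisfies $\mathbb E(|g|-t)_+^2\le e^{-t^2/2}$ for $t\ge0$. Therefore
$$\mathbb E|W(\theta-\bar\theta)|^2\le\|W\|_{\rm op}^2\,m\,V e^{-R^2/(2V)}.$$
We need this to be at most $10^{-4}\sigma^2\tau^2$. Note that $\Omega\preceq\frac32\sigma^2(\Lambda\oplus\Lambda)$.

For a frame pair, $W$ is square and $WW^\top=lI$. So $\|W\|_{\rm op}^2m=2\tau^2$, and we can take $V=\frac32\sigma^2$. Then $R=\lceil C\sigma\rceil$ suffices.

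For the optimal pair, each column has squared length at most $\mathrm{tr}\,\Lambda$, so $\|W\|_{\rm op}^2\le m\tau^2$. Also $\Lambda\succeq I$ gives $\Lambda\preceq\Lambda^2=\tau^2D^2$. Hence $\Omega\preceq\frac32\sigma^2\tau^2WW^\top$, and we can take
$$V=\tfrac32\sigma^2\tau^2+h^{-2}=O(\sigma^2d^{3/2}).$$
With $R=\lceil C\sigma d\rceil$, the exponent $R^2/(2V)$ is at least a large multiple of $\sqrt d$. This suffices because $m\le2d^2$. The bounds on $n_0$ follow.

*Claim 3.* Fix a column $j$, with coordinate vector $\mathbf e_j$, and a linear functional $f$. Define
$$\bar f(\theta)=\mathbb E[f(\xi)\mid\theta],\qquad q(\theta)=\mathbb E[f(\xi)^2\mid\theta]^{1/2}.$$
By (2) and the triangle inequality for $d_H$,
$$|\bar f(\theta+\mathbf e_j)-\bar f(\theta)|\le4h\big(q(\theta)+q(\theta+\mathbf e_j)\big).$$

Let $Z=\exp((P\theta)_j-P_{jj}/2)$. This is the density of $\theta+\mathbf e_j$ relative to that of $\theta$, and $\|Z\|_{L^2}=e^{P_{jj}/2}\le5/4$. Taking expectations gives
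$$|\mathbb E(Z-1)f(\xi)|\le4h\,\mathbb E(1+Z)q(\theta)\le9h\|f(\xi)\|_{L^2}.$$

Since $(P\theta)_j\sim N(0,P_{jj})$, inequality (4) gives
$$\|Z-1-(P\theta)_j\|_{L^2}^2=e^{P_{jj}}-1-P_{jj}\le h^2.$$
Also $\|h(\Pi\zeta')_j\|_{L^2}\le h$. Write $\eta=(\eta_1,\eta_2)=\Omega^{-1}\zeta$. By (3) and Cauchy–Schwarz,
$$|\mathbb E\,(W^\top\eta)_j\,f(\xi)|\le11h\,\|f(\xi)\|_{L^2}.\tag{5}$$

From $\zeta=\Omega\eta$ we have $s=\sigma^2\tau D(\eta_1/2+\eta_2)$. Using $D=C_\mu D^{-1}=C_\nu D^{-1}$,
$$\langle s,\xi\rangle=\sigma^2\tau\Big(\tfrac12\sum_i\mu_i\langle u_i,\eta_1\rangle\langle u_i,D^{-1}\xi\rangle+\sum_j\nu_j\langle v_j,\eta_2\rangle\langle v_j,D^{-1}\xi\rangle\Big).$$
The factors $\langle u_i,\eta_1\rangle$ and $\langle v_j,\eta_2\rangle$ are the coordinates of $W^\top\eta$, so (5) applies to each term. Furthermore,
$$\sum_i\mu_i\|\langle u_i,D^{-1}\xi\rangle\|_{L^2}\le\big(\mathbb E\,\xi^\top D^{-1}C_\mu D^{-1}\xi\big)^{1/2}=\|\xi\|_{L^2},$$
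and the same holds for $\nu$. Therefore
$$\mathbb E\langle s,\xi\rangle\le\tfrac32\cdot11h\sigma^2\tau\|\xi\|_{L^2}=0.165\,b\|\xi\|_{L^2}.\qquad∎$$

We record one consequence. Let
$$Q_s(\xi)=-\langle s,\xi\rangle+\frac{|\xi|^2}{4\beta}.$$
Let $\xi$ be as in Claim 3, and let $p',s'$ be any random vectors within $0.02b$ of $p,s$ in $L^2$. By Claim 3 and Cauchy–Schwarz,
$$\mathbb E\big[Q_{s'}(\xi)-0.01b|\xi|\big]\ge-0.195\,b\|\xi\|_{L^2}+\frac{\|\xi\|_{L^2}^2}{4\beta}\ge-0.039\,\beta b^2.\tag{6}$$
Claim 1 gives $\mathbb E\langle s',p'\rangle\ge0.4596\,b^2$ and $\|p'\|_{L^2}\le1.02\,b$. Hence
$$\mathbb E\big[Q_{s'}(\beta p')+0.01b|\beta p'|\big]\le-0.189\,\beta b^2.\tag{7}$$
In our applications $s'$ is bounded. So (6) also holds when $\xi\notin L^2$, because its left side is then $+\infty$.

**Proof (Theorem 10).** Apply Lemma 15 to the optimal pair. We move its datasets to a region where $\varphi$ is almost linear.

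Choose $\omega\in B$ and $v_0\in K$ with $\langle\omega,v_0\rangle=1$. The map
$$\iota(x,y)=\big((2yv_0+x)/3,\ y\big)$$
is an injection on examples. It replaces the signed feature $yx$ by $v=(2v_0+yx)/3\in K$, and $\langle\omega,v\rangle\ge1/3$.

Choose $\kappa>0$ so that $3n\kappa\|\xi\|\le0.01b|\xi|$ for all $\xi$. Since $\varphi'(t)\to-1$ as $t\to-\infty$, there is $J\ge3\beta n$ with $\varphi'\le-1+\kappa$ on $(-\infty,-J/6]$. Put $w_0=-J\omega$, and define
$$A(S)=w_0+\beta\sum_{z\in S}\psi(\iota^{-1}z),\qquad n\,r(w_0+\xi)=\frac{2n}3\langle v_0,\xi\rangle+\frac{|\xi|^2}{12\beta}.$$
Examples outside the image of $\iota$ contribute zero to the sum. Replacing one example moves $A$ by an element of $\beta B$, so $A$ is $\beta$-uniformly stable by Lemma 4. Also $\|A(S)-w_0\|\le\beta n/2\le J/6$.

Every example of $\iota S$ has margin $t_0=\langle w_0,v\rangle\le-J/3$. The difference $\varphi(t_0+\langle v,\xi\rangle)-\varphi(t_0)$ is therefore at least $-\langle v,\xi\rangle-\kappa\|\xi\|$ for all $\xi$, by convexity. It is at most $-\langle v,\xi\rangle+\kappa\|\xi\|$ when $\|\xi\|\le J/6$. Summing over the examples and adding $r$,
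$$3n\big(L_{\iota S}(w_0+\xi)-L_{\iota S}(w_0)\big)\ \begin{cases}\ge Q_{s_S}(\xi)-0.01b|\xi|&\text{for all }\xi,\\ \le Q_{s_S}(\xi)+0.01b|\xi|&\text{if }\|\xi\|\le J/6.\end{cases}$$

By Lemma 14, $\xi=M(\iota S)-w_0$ is the output of an $h$-Hellinger private mechanism. Moreover $A(\iota S)-w_0=\beta p_S$. Inequalities (6) and (7) now give
$$\mathbb E\big[L_{\iota S}(M(\iota S))-L_{\iota S}(A(\iota S))\big]\ge\frac{0.15\,\beta b^2}{3n}=5\cdot10^{-6}\,\frac{\beta\tau^2}{nh^2}.$$
Here $\tau^2=\Gamma(K)$. The bound holds on average over $S$, so it holds for some dataset. ∎

**Proof (Corollary 11).** The lower bounds are Theorem 10. For the upper bounds, apply Theorem 6 to optimal covering matrices. Under $(\epsilon,\delta)$-DP, take $\rho=\epsilon^2/(9\ln(1/\delta))$. ∎

### A.3 Examples and Applications

**Proof (Remark 7).** Take $\omega,v_0$ as above and $k=\lfloor1/(4\sqrt\rho)\rfloor\ge1/(8\sqrt\rho)$. Let $r$ constrain $w$ to the segment with endpoints $\pm k\beta\omega$. An output outside the segment has infinite loss.

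By Lemma 14 and the triangle inequality, the output laws at the two endpoints have total variation distance at most $2k\sqrt\rho\le1/2$. So for one sign $y$, the endpoint $yk\beta\omega$ is sent to the opposite closed half of the segment with probability at least $1/4$.

Let $A$ always output this endpoint, and let $S$ consist of copies of $(v_0,y)$. The endpoint minimizes $L_S$. The opposite half has excess at least $\varphi(0)-\varphi(k\beta)\ge a\min\{1,k\beta\}$. ∎

**Proof (Lemma 12 and Table 1).** The matrices $R_B^2I$ and $R_K^2I$ give the upper bound. The frame pair gives the lower bound in Theorem 9. The proof of Theorem 10 applies unchanged to that pair, with $\tau^2=d\,l_Kl_B$ and $n_0\le Cd/h$.

For the table, let $F_k$ be the $k\times k$ Hartley matrix, with entries $(\cos(2\pi ij/k)+\sin(2\pi ij/k))/\sqrt k$. It is orthogonal, and its entries are at most $\sqrt{2/k}$ in absolute value.

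- **$\ell_q$ balls.** For $q\ge2$, we have $R_K=d^{1/2-1/q}$ and $R_B=1$. Use the rows of $R_KF_d/\sqrt2$ in $K$ and the standard basis in $B$. For $q\le2$, exchange the roles of $K$ and $B$.
- **Sparse features.** Here $R_K=\sqrt k$, and $K$ contains the rows of $\sqrt{k/2}\,(I_{d/k}\otimes F_k)$. The norm $\|w\|$ is the sum of the $k$ largest $|w_i|$, so $R_B^2\le1+d/k^2$. The ball $B$ contains both the standard basis and the rows of $\sqrt{d/2}\,F_d/k$.
- **Tasks.** Here $R_K=1$ and $R_B=\sqrt k$. Use the standard basis in $K$ and the rows of $\sqrt{k/2}\,(F_k\otimes I_{d/k})$ in $B$.
- **Mixed features.** The matrices $\Sigma_B=I$ and $\Sigma_K=2(kI_k\oplus I_{d-k})$ give $\Gamma\le\sqrt2(k^{3/2}+d)$. Theorem 9 gives $\Gamma\ge d$. Applied to the two frames for the cube in the first $k$ coordinates, it also gives $\Gamma\ge k^{3/2}/\sqrt2$. ∎

**Proof (Theorem 13).** Use the frame pair with $l_K=\sqrt{d/2}$ and $l_B=1$, so that $\tau^2=d^{3/2}/\sqrt2$. The balancing change of coordinates multiplies weights by $\sqrt{l_K}$. In the new coordinates, $nr(w)=|w|^2/(4\beta)$.

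Apply Lemma 15 with $\sqrt2h$ in place of $h$. Let $A(S)=\beta p_S$, which is $\beta$-uniformly stable by Lemma 4. Given the random dataset $S$ of Lemma 15, let $\mathcal D$ be its empirical distribution and draw $S'\sim\mathcal D^n$.

A fixed position of $S$ is drawn $k$ times, where $\mathbb Ek^2\le2$. By the triangle inequality and joint convexity of $d_H^2$, the mechanism $S\mapsto\xi=M(S')$ is $\sqrt2h$-Hellinger private.

At most $n_0=4dR$ examples of $S$ have $x\ne0$. Each has $|x|^2\le l$ and $|\psi|^2\le l$. Hence
$$\|s_{S'}-s_S\|_{L^2}^2,\ \|p_{S'}-p_S\|_{L^2}^2\le4R\tau^2\le10^{-4}b^2,$$
because $R=O(\sigma)$ and $h\le c$. So (6) and (7) apply with $p'=p_{S'}$, and with either $s'=s_{S'}$ or $s'=s_S$. These two choices correspond to the empirical risk $L_{S'}$ and the population risk $L_S$.

The hinge loss is $1-t+(t-1)_+$. For either risk $L$, therefore, $n(L(w)-1)$ equals $Q_{s'}(w)$ plus the sum of $(y\langle w,x\rangle-1)_+$ over the relevant dataset. This sum is non-negative, so we only need to bound it at $w=A(S')$.

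Let $N$ count the examples of $S'$ with $x\ne0$. Then $\|A(S')\|\le\beta N/2$, and our assumption gives $\beta\le1/(4n_0)$. The sum is thus at most $\frac\beta2N^2\,\mathbf 1[N>8n_0]$. Since $N$ is binomial with mean at most $n_0$ given $S$,
$$\mathbb E\,N^2\mathbf 1[N>8n_0]\le2^{1-8n_0}\,\mathbb E\,4^N\le2(e^3/256)^{n_0}\le1 .$$

By (6) and (7), the expected excess risk is at least
$$\frac{0.15\,\beta b^2-\beta/2}{n}\ge c\,\frac{\beta d^{3/2}}{nh^2}.$$
This is an average over $\mathcal D$, so for each of the two risks some distribution attains the bound. ∎
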